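# Sampling of Planar Curves: Optimal Worst-Case Guarantees Near Every Smooth Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irreducible band-limited curve with $k_1\times k_2$ Fourier coefficients is determined by $k_1k_2-1$ generic noiseless samples. The best known guarantee for arbitrarily placed samples asks for about twice as many. We determine how far this guarantee can be lowered for individual curves. We consider real irreducible trigonometric polynomials with centered rectangular support and nonsingular real zero set. If the curve has $r$ components, a guarantee for arbitrary samples needs at least $k_1k_2+2\lfloor (r-1)/2\rfloor$ points. Our main result is that, at every sufficiently large bandwidth, this bound is attained near any finite union of disjoint smooth Jordan curves. In particular, every smooth Jordan curve is a limit of band-limited curves that are determined by *any* $k_1k_2$ of their points. A single curve can also attain the corresponding bound for all over-estimated supports of bounded aspect ratio. Finally, every odd number between the lower bound and $2k_1k_2-O(k_1+k_2)$ is the exact worst-case sample count of some curve near the given shape.

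## I. Introduction

Recovering a curve from unorganized points is a basic task in imaging, and the user rarely controls where the points fall. Zou, Poddar and Jacob [1] model the curve as the zero set of a trigonometric polynomial with a $k_1\times k_2$ Fourier support $\Lambda$. They show that any set of more than $(k_1+k_2)^2$ points determines an irreducible curve. The bihomogeneous Bézout theorem, used for zero crossings by Zakhor and Izraelevitz [2], lowers this to $2(k_1-1)(k_2-1)+1$ points. The experiments in [1] usually succeed with about $|\Lambda|=k_1k_2$ points, and Zou and Jacob [3] later proved that $|\Lambda|-1$ random points suffice almost surely. A factor of two thus separates arbitrary samples from generic ones.

We ask whether a given curve has to pay this factor. Over the complex numbers it does, since a second curve of the same bandwidth generally meets the first in $2(k_1-1)(k_2-1)$ points. Samples are real, however. The question is whether a curve can force *every* competitor to spend about half of these intersections at non-real points.

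We show that it can, and we find the exact limit. A classical argument of Harnack gives a lower bound in terms of the bandwidth and the number of components. We construct curves that attain this bound near any prescribed smooth shape, once the bandwidth is large enough. With one or two components, a single sample beyond the generic count then gives a guarantee for all sample positions. The construction also covers unknown bandwidth. A variant gives curves of nearly the same shape that need any admissible larger number of samples, almost up to the Bézout count.

We start from a Riemann surface of small genus whose real points trace the shape. We raise the bandwidth by adding non-real poles with small residues to the two coordinate functions. Each pole creates a cluster of non-real double points, and an estimate with Green's function shows that each double point traps one zero of every competitor.

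This work is related to the study of totally real divisors. Scheiderer [4] proved that on a smooth real curve with real points, every real divisor class of large degree contains an effective divisor with only real points. Huisman [5] and Monnier [6] gave effective bounds for curves with many components, and our lower bound uses the same classical idea [7]. Monnier [8] showed that Scheiderer's theorem can fail on singular curves, so the idea that singularities obstruct reality is not new. Baldi, Kummer and Plaumann [9] used degenerations to show that the degree threshold is in general not bounded by the topology. Ranestad, Seigal and Wang [10] studied varieties whose linear sections have few real points. In our problem the linear system is dictated by the curve's own equation, the real shape is prescribed, and the number of non-real points must be as large as possible. Our first step is in the spirit of Kollár and Mangolte's approximation of a circle by rational curves [11]. It builds a real branched cover from a graph, as in Orevkov's constructions [12].

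## II. Band-limited Curves

### A. Level set representation

Let $\Lambda\subseteq\Gamma\subset\mathbb Z^2$ be rectangles centered at the origin, of sizes $k_1\times k_2$ and $l_1\times l_2$. All four numbers are odd and at least 3. Here $\Lambda$ is the true support and $\Gamma$ is the support used for recovery. We write
$$(m,n)=(k_1-1,k_2-1),\qquad (M,N)=(l_1-1,l_2-1).$$
The curve $\mathcal C[\psi]$ is the zero set, in the torus $[0,1)^2$, of
$$\psi(\mathbf x)=\sum_{\mathbf k\in\Lambda}c_{\mathbf k}\exp(2\pi\mathrm i\,\mathbf k^T\mathbf x).$$

The coordinates $u=-\cot\pi x_1$ and $v=-\cot\pi x_2$ identify the torus with $\mathbb{RP}^1\times\mathbb{RP}^1$, and $(0,1)^2$ with $\mathbb R^2$. The trigonometric polynomials supported in $\Gamma$ become the functions
$$\frac{H(u,v)}{(1+u^2)^{M/2}(1+v^2)^{N/2}},\qquad H\in\mathcal P_{M,N},$$
where $\mathcal P_{M,N}$ is the space of polynomials of degree at most $M$ in $u$ and at most $N$ in $v$. Real-valued functions correspond to real numerators.

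### B. Regular curves and sampling numbers

**Definition 1.** A real-valued $\psi$ is *regular of bandwidth* $\Lambda$ if its numerator is irreducible over $\mathbb C$ of bidegree exactly $(m,n)$, the curve $\mathcal C[\psi]$ is nonempty, and $\nabla\psi\ne0$ on it.

Such a curve consists of $r\ge1$ disjoint analytic circles. Throughout, $\gamma$ denotes the largest odd integer not exceeding $r$.

**Definition 2.** A finite set $\mathbf X\subset\mathcal C[\psi]$ is $\Gamma$*-determining* if every trigonometric polynomial supported in $\Gamma$ that vanishes on $\mathbf X$ is a multiple of $\psi$. The *sampling number* $s_\Gamma(\psi)$ is the least $s$ such that every set of $s$ distinct points of $\mathcal C[\psi]$ is $\Gamma$-determining.

A set is $\Gamma$-determining exactly when the exponential feature matrix $\Phi_\Gamma(\mathbf X)$ of [1] has its largest possible rank, the even number
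$$R_\Gamma=|\Gamma|-(M-m+1)(N-n+1)=Mn+Nm+1-(m-1)(n-1).\tag{1}$$
The null-space algorithms of [1] then return the curve. Conversely, if $\mathbf X$ is not $\Lambda$-determining, a perturbation $\psi+\epsilon\eta$ gives a different regular curve through $\mathbf X$.

Taking real and imaginary parts, we see that $s_\Gamma(\psi)-1$ is the largest number of distinct zeros on $\mathcal C[\psi]$ of a *real* trigonometric polynomial supported in $\Gamma$ that is not a multiple of $\psi$. The dimension count and Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ give
$$R_\Gamma\le s_\Gamma(\psi)\le Mn+Nm+1.\tag{2}$$

A *shape* is a union $S\subset(0,1)^2$ of $r\ge1$ disjoint smooth Jordan curves, which may be nested. A *neighborhood* $\mathcal U$ of $S$ consists of the images of all embeddings of $S$ that are within a given distance of the inclusion in a given $C^q$ norm.

## III. Sampling of Band-limited Curves

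### A. A lower bound for every curve

**Proposition 3.** Let $\psi$ be regular of bandwidth $\Lambda$, and let $\mathcal C[\psi]$ have $r$ components. For every $\Gamma\supseteq\Lambda$, the number $s_\Gamma(\psi)$ is odd and
$$s_\Gamma(\psi)\ge R_\Gamma+\gamma.$$
In particular, $s_\Lambda(\psi)\ge|\Lambda|+2\lfloor(r-1)/2\rfloor$.

The proof is in Appendix A.

### B. Known Fourier support: sampling theorem

Our main result is that no feature of the shape other than $r$ forces additional samples.

**Proposition 4.** Let $S$ be a shape with $r$ components, and let $\mathcal U$ be a neighborhood of $S$. There is a $k_0$ with the following property. For all odd $k_1,k_2\ge k_0$, there is a nonempty open set of real trigonometric polynomials $\psi$ supported in $\Lambda$ that are regular, have $\mathcal C[\psi]\in\mathcal U$, and satisfy
$$s_\Lambda(\psi)=|\Lambda|+2\lfloor(r-1)/2\rfloor.$$
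For the oval $S_0=\{\cos2\pi x_1+\cos2\pi x_2+1=0\}$, one can take $k_0=3$.

Thus, for all odd $k_1,k_2\ge3$, there are connected curves that are determined by any $k_1k_2$ of their points. By Proposition 3, no regular curve does better.

### C. Curve recovery with unknown Fourier support

The curve need not be adapted to the support that the recovery algorithm uses.

**Proposition 5.** Let $S,\mathcal U,k_0$ be as in Proposition 4, let $k_1,k_2\ge k_0$ be odd, and let $\kappa\ge1$. There is a regular $\psi$ of bandwidth $\Lambda$ with $\mathcal C[\psi]\in\mathcal U$ such that
$$s_\Gamma(\psi)=R_\Gamma+\gamma$$
simultaneously for all $\Gamma\supseteq\Lambda$ with $1/\kappa\le M/N\le\kappa$.

Propositions 4 and 5 are proved in Appendix E.

### D. Curves that need more samples

**Proposition 6.** For every shape $S$ and neighborhood $\mathcal U$, there are constants $k_0$ and $b$ with the following property. Let $k_1,k_2\ge k_0$ be odd, and let $s$ be an odd integer with
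$$|\Lambda|+2\lfloor(r-1)/2\rfloor\le s\le2mn-bm.$$
Then some regular $\psi$ of bandwidth $\Lambda$ has $\mathcal C[\psi]\in\mathcal U$ and $s_\Lambda(\psi)=s$.

The proof is in Appendix F. As $k_1=k_2\to\infty$, the possible limits of $s_\Lambda/|\Lambda|$ near any fixed shape therefore fill the interval $[1,2]$.

### E. Ingredients of the construction

Let $\Sigma$ be a compact connected Riemann surface with an antiholomorphic involution $p\mapsto\bar p$ and nonempty fixed set $\Sigma_{\mathbb R}$. Distances on $\Sigma$ refer to a fixed smooth conformal metric of diameter at most 1. A meromorphic function $f$ is *real* if $f(\bar p)=\overline{f(p)}$. We write $(f)_\infty$ for its polar divisor, and $L(\Delta)$ for the space of functions with poles bounded by the divisor $\Delta$.

A pair $(u,v)$ of real meromorphic functions is *admissible* if it embeds $\Sigma_{\mathbb R}$ smoothly in $\mathbb R^2$ and sends no other point of $\Sigma$ into $\mathbb{RP}^1\times\mathbb{RP}^1$. Each real point of the complex image then has one preimage, at which the map is an immersion. Hence the map is birational onto its image, and the image is smooth at its real points. The equation of the image is real and irreducible, of bidegree $(\deg v,\deg u)$. Both degrees are even, because the poles come in conjugate pairs. An admissible pair therefore defines a regular $\psi$ whose curve is the image of $\Sigma_{\mathbb R}$.

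The first lemma realizes the shape in small genus.

**Lemma 7.** Given $S$ and $\mathcal U$, there are a surface $\Sigma$ of genus $\gamma$ and an admissible pair $(u_0,v_0)$, with curve in $\mathcal U$, whose complex image has only ordinary nodes as singularities. The nodes have distinct, finite, non-real $u$-coordinates. The fibers of $u_0$ over these coordinates contain no critical point of $u_0$ and no pole of $v_0$.

The second lemma raises the bandwidth and creates clusters of double points.

**Lemma 8.** Let $(u,v)$ be admissible on a surface of genus $\gamma$, and let $d=\deg u$. Let $P$ be a finite conjugation-invariant set of at least $2\gamma$ points, on which $u$ takes distinct, finite, non-real values. For each $p\in P$, assume that the fiber of $u$ through $p$ consists of $d$ distinct points $p,q_1,\dots,q_{d-1}$, that $v$ is finite on it, and that the values $v(q_l)$ are distinct.

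If $v(p)=v(q_l)$ for some $l$, assume that $dv/du$ differs at these two points, and put $(d_p,\alpha_p)=(d,1/2)$. Otherwise put $(d_p,\alpha_p)=(d-1,1)$.

Then there are a real function $w$ with $(w)_\infty=P$ and constants $c,C>0$ such that, for all small $\delta>0$:

1. The pair $(u,v+\delta w)$ is admissible.
2. For each $p\in P$, there are $d_p$ points $p'\ne p$, at distance less than $C\delta^{\alpha_p}$ from $p$ and more than $2c\delta$ from each other. Each has a *partner* with the same image under $(u,v+\delta w)$. As $\delta\to0$, the partners tend to points among $q_1,\dots,q_{d-1}$.

The third lemma shows that such a cluster traps zeros.

**Lemma 9.** There is a constant $C_\Sigma\ge1$ with the following property. Let $\Delta$ be an effective divisor of degree $e$ that contains $p$ with multiplicity at least $\lambda$, and let $0\ne f\in L(\Delta)$. Let $\rho,\tau\in(0,1]$ and $0<\varepsilon\le\rho/2$. Suppose that $f(p_l)=f(q_l)$ for $l=1,\dots,d$, where:

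- the points $p_l$ lie outside $\operatorname{supp}\Delta$, within $\varepsilon$ of $p$, and at least $2\tau$ apart;
- the points $q_l$ lie at distance at least $\rho$ from $\operatorname{supp}\Delta$.

If
$$(C_\Sigma/\rho^2)^e\,\varepsilon^\lambda<\tau^{d-1},\tag{3}$$
then $\operatorname{div}f+\Delta$ has at least $d$ points, counted with multiplicity, in the open ball $B(p,\rho)$.

These lemmas are proved in Appendices B, C and D.

## IV. Comparison with the State of the Art

The table lists sample counts for irreducible curves. The first two counts hold for all curves and all sample positions. The third holds for generic positions. The last holds for all positions on the connected curves that Proposition 5 provides near $S_0$, and it cannot be lowered for any regular curve.

| $\Lambda$ | $\Gamma$ | Bound of [1] | Bézout bound (2) | Generic count $R_\Gamma$ | This paper |
|---|---|---|---|---|---|
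| $5\times5$ | $5\times5$ | 101 | 33 | 24 | 25 |
| $5\times5$ | $11\times11$ | 221 | 81 | 72 | 73 |
| $11\times11$ | $11\times11$ | 485 | 201 | 120 | 121 |
| $51\times51$ | $51\times51$ | 10405 | 5001 | 2600 | 2601 |

We are not aware of earlier band-limited curves with a proved guarantee, for arbitrary samples, below the Bézout count.

Typical curves do not reach the last column. Let $\psi$ be a standard Gaussian vector among the real trigonometric polynomials supported in a growing square $\Lambda$. Nazarov and Sodin [13] show that $r/|\Lambda|$ converges in probability to a positive constant. Proposition 3 then gives $s_\Lambda(\psi)\ge(1+c)|\Lambda|$ with probability tending to one, for an absolute constant $c>0$.

## V. Discussion and Conclusion

At large bandwidth, the least worst-case sample count near a smooth shape with $r$ components is exactly $|\Lambda|+2\lfloor(r-1)/2\rfloor$. Curves near the same shape can need almost twice as many samples. Nearly identical real curves can thus have very different guarantees, because their complex extensions differ.

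The results concern uniqueness from noiseless samples. The construction uses small parameters, and we make no claim about conditioning or about the size of the open set in Proposition 4. We have not estimated $k_0$ in terms of the shape and the accuracy. We also leave open whether the last $O(k_1)$ odd values up to the Bézout count occur near every shape.

## VI. Appendix

### A. Proof of Proposition 3

We use the following form of Harnack's argument.

**Lemma 10.** Let $W$ be a real vector space of analytic functions on $r$ disjoint circles, of even dimension $R>\gamma$. Suppose that each nonzero element has finitely many zeros. Then some nonzero element has at least $R-1+\gamma$ distinct zeros.

*Proof.* Place one point on each of $\gamma-1$ circles, and $R-\gamma$ points on one further circle. Each of these $\gamma$ circles receives an odd number of points. Choosing the points one at a time, we can make the $R-1$ evaluation functionals independent. For nearby configurations $\mathbf p=(p_1,\dots,p_{R-1})$, their common kernel is spanned by a function $f_{\mathbf p}$ that depends analytically on $\mathbf p$.

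Suppose that $f_{\mathbf p}'(p_i)$ vanishes identically in $\mathbf p$. Differentiating the equations $f_{\mathbf p}(p_j)=0$ with respect to $p_i$ shows that $\partial f_{\mathbf p}/\partial p_i$ vanishes at every $p_j$. It is therefore proportional to $f_{\mathbf p}$. The line $\mathbb Rf_{\mathbf p}$ then does not depend on $p_i$, so $f_{\mathbf p}$ vanishes on an arc, a contradiction.

Hence all the $p_i$ are simple zeros for generic $\mathbf p$. A function on a circle changes sign an even number of times, so each of the $\gamma$ circles carries an additional zero. ∎

Restrict the real trigonometric polynomials supported in $\Gamma$ to $\mathcal C[\psi]$. By Bézout's theorem, the resulting space has dimension $R_\Gamma$, and its nonzero elements have finitely many zeros. Harnack's inequality gives $r\le(m-1)(n-1)+1<R_\Gamma$. Lemma 10 now yields the lower bound.

For the parity, let $\eta$ have the maximal number $s_\Gamma-1$ of zeros on the curve. Add a small constant to $\eta$. Each sign-changing zero leaves a zero nearby. For one sign of the constant, at least half of the other zeros split in two, so the number of zeros does not decrease. For a generic constant all zeros are simple, and their number is even. Thus $s_\Gamma-1$ is even. ∎

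### B. Proof of Lemma 7

Regard $S$ as a subset of the $(u,v)$-plane. After a small rotation, $u|_S$ is a Morse function, with $\ell$ maxima and $\ell$ minima. We call these points *folds*. They cut $S$ into $2\ell$ arcs, each directed from a minimum to a maximum. At a fold we have $dv\ne0$ along $S$, so one adjacent arc is *upper* and the other is *lower* there.

*Step 1: matching the folds.* A bijection $\mu$ from maxima to minima defines a permutation $\sigma$ of the arcs. It sends the lower arc at a maximum $p$ to the upper arc at $\mu(p)$, and the upper arc at $p$ to the lower arc at $\mu(p)$. We choose $\mu$ so that $\sigma$ has $\ell+1-\gamma$ cycles.

Traverse one component and label each fold with the sign of $dv$. The tangent angle crosses the levels $\pi/2+\pi\mathbb Z$ transversally, exactly at the folds, and its total change is $\pm2\pi$. Two consecutive folds with equal labels are opposite crossings of the same level. Match them and delete them from the cyclic list. The remaining list is again the crossing list of an angle with total change $\pm2\pi$, and maxima and minima still alternate. Repeat until the labels alternate. All remaining crossings then have the same direction, so exactly two folds remain.

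Consider one deletion. Let $J$ be the arc between the two folds, $J_1$ the other arc at the maximum, and $J_2$ the other arc at the minimum. Since the labels agree, $J$ is upper at one end and lower at the other. Thus $\sigma(J)=J$ and $\sigma(J_1)=J_2$. Merging $J_1,J,J_2$ into one arc removes exactly one cycle.

After $\ell-r$ deletions, each component has one arc that is upper at both ends and one that is lower at both ends. Match the remaining maximum of component $i$ with the remaining minimum of component $i+1$, modulo $r$. The reduced permutation is translation by $(1,1)$ on $\mathbb Z_r\times\mathbb Z_2$, which has $r+1-\gamma$ cycles. Hence $\sigma$ has $\ell+1-\gamma$ cycles.

*Step 2: the surface and $u_0$.* Form an abstract graph $G$ from $S$ by attaching two edges $I_p^+,I_p^-$ from each maximum $p$ to $\mu(p)$. This graph is connected. Let $u_0=u$ on $S$. Along each new edge, let $u_0$ increase from $u(p)$ to $+\infty$, and then from $-\infty$ to $u(\mu(p))$.

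Turn each cycle of $\sigma$ into a closed walk by inserting $I_p^+$ after the lower arc at $p$, and $I_p^-$ after the upper arc at $p$. These walks use every edge of $G$ once, and $u_0$ maps each walk onto $\mathbb{RP}^1$ as an increasing covering. Glue a *positive* disc along each walk. Extend $u_0$ over it as a cover of the closed upper half-plane, branched at no more than one interior point. Along the mirror walks, obtained by interchanging all $I_p^+$ and $I_p^-$, glue *negative* discs carrying the complex conjugate maps.

Each edge borders one disc of each sign. The four corners at a fold fit together in the cyclic order: upper arc, $I^+$, lower arc, $I^-$. We obtain a closed connected surface $\Sigma$ and a branched cover $u_0:\Sigma\to\mathbb P^1$ with $u_0^{-1}(\mathbb{RP}^1)=G$. Give $\Sigma$ the pulled-back complex structure. The mirror symmetry is antiholomorphic, with fixed set $S$. The Euler characteristic is
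$$2\ell-4\ell+2(\ell+1-\gamma)=2-2\gamma,$$
so the genus is $\gamma$.

At a fold $z$, choose the holomorphic coordinate $t$ that is positive on the upper arc and satisfies $u_0=u(z)-t^2$ at a maximum, or $u_0=u(z)+t^2$ at a minimum. By the Morse lemma, $\Sigma_{\mathbb R}$ has the original smooth structure of $S$, and $dv/dt>0$ at $z$. The positive discs occupy the second and fourth quadrants at a maximum, and the first and third at a minimum. A positive disc joins $I^+$ to the lower arc at a maximum, and to the upper arc at a minimum. Hence each $I_p^+$ runs along the positive imaginary $t$-axis at both of its ends.

*Step 3: the function $v_0$.* Approximate $v$ smoothly by a real-analytic function $\tilde v$ on $\Sigma_{\mathbb R}$. It extends holomorphically to a thin closed symmetric collar $U$ of $\Sigma_{\mathbb R}$, which meets each new edge in two short end segments. By Step 2, $\operatorname{Im}\tilde v>0$ on these segments of $I_p^+$, except at the folds. We can therefore extend $\tilde v$ continuously and symmetrically to $K=U\cup G$, with positive imaginary part on the interior of every $I_p^+$.

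Choose a finite conjugation-invariant set $A\subset\Sigma\setminus K$ that meets every component of $\Sigma\setminus K$, and on which $u_0$ is unramified and injective. The Runge and Bishop–Mergelyan theorems [14], [15] state that a function continuous on $K$ and holomorphic in its interior is then a uniform limit of meromorphic functions with poles in $A$. Approximate $\tilde v$ in this way and symmetrize, to obtain a real function $v_0$.

Derivatives converge near $\Sigma_{\mathbb R}$. For a close approximation, $(u_0,v_0)$ therefore embeds $\Sigma_{\mathbb R}$ with image in $\mathcal U$. Also $\operatorname{Im}v_0>0$ on the interior of each $I_p^+$. Near the ends this follows from $\operatorname{Re}(dv_0/dt)>0$, and elsewhere from uniform closeness. Since $u_0$ takes values in $\mathbb{RP}^1$ only on $G$, the pair is admissible.

*Step 4: general position.* Take $\lambda$ so large that $v_0\in L(\lambda A)$. By Riemann–Roch, we may also assume that a generic element of $L(\lambda A)$ has a pole at each point of $A$, and that values and first derivatives at any four points outside $A$ can be prescribed freely.

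Call a fiber of $u_0$ *special* if it lies over $\infty$, contains a critical point, or meets $A$. There are finitely many special fibers. Outside a finite union of hyperplanes, a function in $L(\lambda A)$ is injective on each special fiber and has nonzero derivative at the critical points of $u_0$.

In any other fiber, we exclude two events: two different pairs of points with equal values, and one pair with equal values and equal derivatives with respect to $u_0$. Each event imposes two independent linear conditions, and the fiber varies in a one-dimensional algebraic family. The excluded functions thus lie in a proper algebraic subset of $L(\lambda A)$.

A small real perturbation of $v_0$ avoids all these sets and preserves the conclusions of Step 3. The image now has only ordinary nodes, lying over distinct non-special fibers. No node is real, by admissibility. A node and its conjugate therefore have different $u$-coordinates, so these coordinates are non-real. ∎

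### C. Proof of Lemma 8

A divisor of degree at least $2\gamma$ is base-point free. Hence a generic real $w\in L(P)$ has a pole at every point of $P$.

The pair $(u,v+\delta w)$ embeds $\Sigma_{\mathbb R}$ for small $\delta$. Suppose that, along a sequence $\delta\to0$, non-real points $z_\delta\to z$ have images in $\mathbb{RP}^1\times\mathbb{RP}^1$. Then $u(z)\in\mathbb{RP}^1$, so $z\notin P$ and $w$ is bounded near $z$. It follows that $v(z)\in\mathbb{RP}^1$, and hence $z\in\Sigma_{\mathbb R}$. Since $(u,v)$ is an immersion at $z$, the perturbed maps are injective on a fixed neighborhood of $z$. But $z_\delta$ and $\bar z_\delta$ have the same image. This contradiction proves the first claim.

For the second claim, use $t=u-u(p)$ as a coordinate at each point of the fiber. At $p$ we have $w=\omega/t+O(1)$ with $\omega\ne0$, while $w$ is holomorphic at each $q_l$. Let $\phi_l(t)$ be the value of $v$ near $q_l$ minus its value near $p$. The two points with coordinate $t\ne0$ have the same image exactly when
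$$t\,\phi_l(t)=\delta\,(\omega+O(t)).$$
If $\phi_l(0)\ne0$, this equation has a root $t\sim\delta\omega/\phi_l(0)$. If $\phi_l(0)=0$, then $\phi_l'(0)\ne0$, and there are two roots $t\sim\pm(\delta\omega/\phi_l'(0))^{1/2}$. The numbers $\phi_l(0)$ are distinct, so these $d_p$ roots have the stated size and separation. ∎

### D. Proof of Lemma 9

For an effective divisor $Z=\sum z_i$, put $[x,Z]=\prod_i\operatorname{dist}(x,z_i)$. Let $Z=\operatorname{div}f+\Delta$, which is effective of degree $e$.

The Green's function $\mathcal G(x,z)$ of $\Sigma$ differs from $\log\operatorname{dist}(x,z)$ by a bounded function, and $\log|f(x)|-\mathcal G(x,Z)+\mathcal G(x,\Delta)$ is constant in $x$ [16, Ch. II]. Since $f(p_l)=f(q_l)$ and $[q_l,Z]\le1$, we get
$$[p_l,Z]\le C_0^e\,\frac{[p_l,\Delta]}{[q_l,\Delta]}\le(C_0/\rho)^e\varepsilon^\lambda,$$
where $C_0\ge1$ depends only on $\Sigma$ and its metric. If $f(p_l)=0$, the left side is zero and the inequality still holds.

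Suppose that $B(p,\rho)$ contains at most $d-1$ points of $Z$. The $d$ balls $B(p_l,\tau)$ are disjoint, so some $p_l$ is at distance at least $\tau$ from all these points. It is at distance at least $\rho/2$ from the rest of $Z$. Thus $[p_l,Z]\ge\tau^{d-1}(\rho/2)^e$, which contradicts (3) with $C_\Sigma=2C_0$. ∎

### E. Proof of Propositions 4 and 5

We may assume $\kappa\ge\max(m/n,n/m)$, so that $\Gamma=\Lambda$ is included. Take $(u_0,v_0)$ from Lemma 7, and put $a=\deg v_0$ and $b=\deg u_0$. By the genus formula, the image has
$$\nu=(a-1)(b-1)-\gamma$$
nodes, which come in conjugate pairs. Choose $k_0$ so that $k_1,k_2\ge k_0$ implies $m\ge a+\nu+2\gamma$ and $n\ge2b+2\gamma$.

*Step 1: poles of $v$.* Choose a conjugation-invariant set $P$ of $m-a$ points, consisting of one preimage of each node and of generic further points. It satisfies the hypotheses of Lemma 8, and
$$\sum_{p\in P}d_p=(m-a)(b-1)+\nu=(m-1)(b-1)-\gamma.\tag{4}$$

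Let $T=u_0^{-1}(u_0(P))$. Let $\Omega\subset\mathbb C\setminus\mathbb R$ be the union of a closed disc and its conjugate, disjoint from $v_0(T)$. Choose $\rho\le1$ so that the closed balls of radius $2\rho$ about the points of $T$ are disjoint and avoid $\Sigma_{\mathbb R}$, the poles of $u_0$ and $v_0$, and $v_0^{-1}(\Omega)$.

Let $v_1=v_0+\delta w$ and $c,C$ be given by Lemma 8. Then $\deg v_1=m$. Put $C_1=C(C_\Sigma/\rho^2)^{\kappa n+m}$. Since $n>2(d_p-1)$, every sufficiently small $\delta$ satisfies
$$(C_1\sqrt\delta)^N<(c\delta)^{d_p-1}\qquad\text{for all }N\ge n,\ p\in P.\tag{5}$$
Fix such a $\delta$, small enough that also:

- the curve of $(u_0,v_1)$ lies in $\mathcal U$;
- $C\sqrt\delta<\rho/2$ and $c\delta<1$;
- all partners are at distance less than $\rho$ from $T\setminus P$;
- $v_1^{-1}(\Omega)$ avoids the closed $2\rho$-balls about $T\setminus P$.

*Step 2: poles of $u$.* Choose a generic conjugation-invariant set $Q\subset v_0^{-1}(\Omega)$ of $n-b$ points. Since $(u_0,v_1)$ is birational onto its image, Lemma 8 applies with the coordinates interchanged, and $(d_q,\alpha_q)=(m-1,1)$ for all $q\in Q$. It gives $u_1=u_0+\delta'w'$ of degree $n$, with constants $c',C'$.

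Let $T'=v_1^{-1}(v_1(Q))$. Choose $\rho'\le\rho$ so that the closed $2\rho'$-balls about the points of $T'$ are disjoint and avoid $\Sigma_{\mathbb R}$ and the poles of $u_0$ and $v_1$. Put $C_2=C'(C_\Sigma/\rho'^2)^{n+\kappa m}$. For small $\delta'$,
$$(C_2\delta')^M<(c'\delta')^{m-2}\qquad\text{for all }M\ge m.\tag{6}$$
We also require that the curve of $(u_1,v_1)$ lies in $\mathcal U$, that $C'\delta'<\rho'/2$ and $c'\delta'<1$, and that the new partners are within $\rho'$ of $T'\setminus Q$.

Each pair from Step 1 is an isolated intersection of two holomorphic graphs over the $u$-axis. By Hurwitz's theorem it persists, with a small displacement, when $u_0$ is replaced by $u_1$. We fix $\delta'$ so small that the strict distance bounds on these pairs remain valid. The admissible pair $(u_1,v_1)$ defines a regular $\psi$ of bandwidth $\Lambda$.

*Step 3: counting zeros.* Let $\Gamma$ be as in Proposition 5. Let $H\in\mathcal P_{M,N}$ not be a multiple of the numerator of $\psi$. Then $f=H(u_1,v_1)$ is a nonzero element of $L(\Delta)$, where
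$$\Delta=M(u_1)_\infty+N(v_1)_\infty,\qquad e=\deg\Delta=Mn+Nm.$$
The function $f$ takes equal values at each cluster point and its partner. Moreover, $e\le(\kappa n+m)N$ and $e\le(n+\kappa m)M$.

At $p\in P$, apply Lemma 9 with radius $\rho$ and $(\lambda,\varepsilon,\tau)=(N,C\sqrt\delta,c\delta)$. Condition (3) follows from (5). At $q\in Q$, apply it with radius $\rho'$ and $(\lambda,\varepsilon,\tau)=(M,C'\delta',c'\delta')$. Condition (3) follows from (6).

The balls $B(p,\rho)$ and $B(q,\rho')$ are pairwise disjoint and avoid $\Sigma_{\mathbb R}$. By (4), the divisor $\operatorname{div}f+\Delta$ therefore has at least
$$(m-1)(b-1)-\gamma+(n-b)(m-1)=(m-1)(n-1)-\gamma$$
non-real points. By (1), the number of zeros of $f$ on $\Sigma_{\mathbb R}$, counted with multiplicity, is at most
$$Mn+Nm-(m-1)(n-1)+\gamma=R_\Gamma-1+\gamma.\tag{7}$$
Together with Proposition 3, this gives $s_\Gamma(\psi)=R_\Gamma+\gamma$.

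*Step 4: openness.* We use the following consequence of Rolle's theorem.

**(R)** If $f_j\to f$ smoothly on a finite union of circles, and $f$ has $z<\infty$ zeros counted with multiplicity, then $f_j$ has at most $z$ zeros for large $j$.

Let $\psi_j\to\psi$ be real and supported in $\Lambda$. For large $j$, the function $\psi_j$ is regular, and its curve converges smoothly to $\mathcal C[\psi]$. A fixed linear complement of $\mathbb R\psi$ is also a complement of $\mathbb R\psi_j$. Suppose that, for infinitely many $j$, a unit vector of this complement has at least $R_\Lambda+\gamma$ zeros on $\mathcal C[\psi_j]$. A convergent subsequence then contradicts (7) and (R). Hence $s_\Lambda=R_\Lambda+\gamma$ throughout a neighborhood of $\psi$.

*Step 5: the oval $S_0$.* Its equation is $3u^2v^2+u^2+v^2=1$. This is a smooth curve of genus 1 in $\mathbb P^1\times\mathbb P^1$, whose real locus is one oval. Take it as $\Sigma$, with its coordinate functions, so that $a=b=2$ and $\nu=0$.

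For any even $m,n\ge2$, each of $P$ and $Q$ is either empty or has at least $2\gamma=2$ points. If a set is empty, we omit the corresponding perturbation. Also $d_p=1$ on $P$, so (5) holds for small $\delta$. The proof therefore applies with $k_0=3$. ∎

### F. Proof of Proposition 6

Carry out Step 1 of Appendix E. Let $F$ be the real equation, of bidegree $(m,b)$, of the image of $(u_0,v_1)$. Write $s=|\Lambda|-1+\gamma+2t$. The hypotheses on $s$ imply that $t$ is an integer with $0\le2t\le(m-1)(n-b)$.

*Step 1: a space with the required number of zeros.* Choose a generic conjugation-invariant set $\{\beta_1,\dots,\beta_{n-b}\}\subset\Omega$. Each fiber $v_1^{-1}(\beta_j)$ has $m$ points with distinct finite values of $u_0$, and these values are the roots of $F(u,\beta_j)$. Choose a conjugation-invariant subset $E$ of the union of these fibers that meets each fiber and has $n-b+2t$ points.

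Let $W$ be the space of functions on $\Sigma$ obtained by substituting $(u_0,v_1)$ into
$$H(u,v)+\theta(u,v),\qquad \theta=\sum_j\frac{h_j(u)}{v-\beta_j}.\tag{8}$$
Here $H\in\mathcal P_{m,n}$, $\deg h_j\le m$, and $h_j(u_0)$ vanishes on $v_1^{-1}(\beta_j)\setminus E$.

By Lagrange interpolation, the residues at the points of $E$, taken in the coordinate $v_1$, can be prescribed freely. If they all vanish, each $h_j$ is proportional to $F(u,\beta_j)$. On $\Sigma$ we have
$$\frac{F(u,\beta_j)}{v-\beta_j}=\frac{F(u,\beta_j)-F(u,v)}{v-\beta_j}\in\mathcal P_{m,n}.$$
The kernel of the residue map is thus the restriction of $\mathcal P_{m,n}$, which has dimension $|\Lambda|-(n-b+1)$. Hence $\dim W=|\Lambda|-1+2t$. The real elements of $W$ form a real space of the same dimension.

We have $W\subset L(\Delta)$, where $\Delta=m(u_0)_\infty+n(v_1)_\infty+E$ has degree at most $2mn\le(\kappa n+m)n$. By the choice of $\delta$, the partners are at distance at least $\rho$ from $\operatorname{supp}\Delta$, and $v_1$ takes values outside $\Omega$ at the cluster points. Each element of $W$ takes equal values at a cluster point and its partner.

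Lemma 9 applies, by (5) with $N=n$. By (4), a nonzero element of $W$ has at most
$$mb+mn+|E|-(m-1)(b-1)+\gamma=s-1$$
zeros on $\Sigma_{\mathbb R}$, counted with multiplicity. Lemma 10 gives a real $f^*\in W$ with at least $\dim W-1+\gamma=s-1$ distinct zeros there. So $f^*$ has exactly $s-1$ real zeros, all simple. After a small real perturbation, all its residues on $E$ are nonzero. Write $f^*=H^*+\theta$ as in (8), with $H^*$ and $\theta$ real, and fix this $\theta$.

*Step 2: the curve.* Put $g(v)=\prod_j(v-\beta_j)$ and
$$F_\epsilon=g\,(F+\epsilon\theta)\in\mathcal P_{m,n}.$$
Since $g$ has degree $n-b$ and no real root, the real curve of $F_\epsilon$ is nonsingular for small real $\epsilon$ and converges smoothly to that of $F$. In particular, it lies in $\mathcal U$.

We now work with real polynomials. Let $V$ be a complement of $F\cdot\mathcal P_{0,n-b}$ in $\mathcal P_{m,n}$. We may take $H^*\in V$. For small $\epsilon$,
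$$\mathcal P_{m,n}=V\oplus F\cdot\mathcal P_{0,n-b-1}\oplus\mathbb RF_\epsilon,$$
because this holds at $\epsilon=0$. On the real curve of $F_\epsilon$ we have $F=-\epsilon\theta$. For $\epsilon\ne0$, the polynomials not proportional to $F_\epsilon$ therefore restrict to exactly the functions
$$H+q\theta,\qquad 0\ne(H,q)\in V\times\mathcal P_{0,n-b-1}.$$

On $\Sigma$, such a function belongs to $W$, and its residues over $\beta_j$ are $q(\beta_j)$ times those of $f^*$. If it vanished identically, $q$ would have $n-b$ roots, so $q=0$ and then $H=0$. It is thus nonzero, and has at most $s-1$ real zeros counted with multiplicity.

By (R) and compactness of the unit sphere, all these functions have at most $s-1$ zeros on the real curve of $F_\epsilon$ when $\epsilon\ne0$ is small. The function $H^*+\theta$ keeps its $s-1$ simple zeros.

Finally, $F_\epsilon$ is irreducible as a form of bidegree $(m,n)$. Otherwise, some proper factor would vanish at infinitely many points of the real curve. Multiplying it by a different cofactor, and taking a real or imaginary part, would give a polynomial in $\mathcal P_{m,n}$ that is not proportional to $F_\epsilon$ and has infinitely many zeros on the curve. This contradicts the bound just proved. Hence $F_\epsilon$ defines a regular $\psi$ with $s_\Lambda(\psi)=s$. ∎
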